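# A Counting Proof of the Response Time Transform for Priority Scheduling with Preemption Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramakrishna, Peng, and Scully recently analyzed response time in the preemptive priority M/G/1 in which pausing a job and resuming it each take a random, nonpreemptible amount of time. Their proof reduces the system to a queue with setup times, invokes the Fuhrmann–Cooper decomposition, and computes the resulting "extra work" as a mixture of eight kinds of terms.

We give a shorter, self-contained proof. It covers any number of classes and general size and overhead distributions, provided the load including overhead is below 1. We color some arrivals red and count how often the presence of a waiting red job begins and ends. This gives the factorization in their main theorem and a one-line formula for the extra work.

The formula also corrects their statement. When some lower-priority class has nonzero resume overhead, the printed mixture has total probability greater than 1. We repair three of its terms. In all other cases we obtain the theorem exactly as printed.

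## 1 Introduction

In the classical preemptive priority queue, a job is unaffected by jobs of lower priority. This fails once preemption takes time. An urgent job must wait while the server puts other work away, and the overhead a job incurs depends on what arrives while it is served.

Ramakrishna, Peng, and Scully [1] study such a queue. Their main result [1, Theorem 5.1] writes the transform of the class $k$ response time $T_k$ as a Pollaczek–Khinchine factor times the transform of an *extra work* variable $X_k^*$. We prove this factorization and evaluate $X_k^*$ with one counting argument. When the load $\rho$, including overhead, is below 1, the outcome is

$$
\widetilde T_k(\theta)=b_k\,
\frac{(1-\rho)\eta+\sum_{j>k}\Big[\sigma_j\eta\,\widetilde C_j(\eta)+\nu_j\big(1-\widetilde C_j(\eta)\widetilde D_j(\eta)\big)\Big]}{\theta-\lambda_k(1-b_k)} .
$$

Here $C_j$ and $D_j$ are the class $j$ pause and resume lengths, $\sigma_j$ is the class $j$ load without overhead, and $\nu_j$ is the rate of class $j$ pauses. The $b_i$ are busy period transforms, and $\eta=\theta+\sum_{i<k}\lambda_i(1-b_i)$.

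### 1.1 Challenges and New Techniques

The hard part of [1] is describing what an arriving job finds. The proof cuts a tree of service segments into "superjobs" and "supersetups", matches these to an M/G/1 with setup times, and then examines six possible server states. Two of those states require conditioning a resume on the arrivals that occur during it.

We never determine what an arrival finds. We color class $k$ jobs red at random, and we color a higher-priority job red if a red class $k$ job arrives during its busy period. A light is on whenever a red class $k$ job is waiting. The light goes on as often as it goes off, and this is a linear equation for the waiting time transform.

The constant term of the equation counts the idle periods and the visits to lower-priority jobs that see a red arrival. This count involves only whole pauses and whole resumes. It needs no residual or conditioned overhead lengths, no auxiliary queue, and no decomposition theorem.

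### 1.2 Contributions and Outline

This paper:

- proves stability for $\rho<1$ by summing a geometric series (Section 3);
- proves the factorization of [1] and the formula above (Section 4);
- derives the corrected eight-term mixture, and shows that the correction is necessary (Section 5);
- rederives the recursion that evaluates the $b_i$ (Appendix A).

The proof of the main theorem is contained in Sections 3 and 4. No result of [1] is assumed.

### 1.3 Prior Work

**1.3.1 Queues with Overhead.** The model, the factorization, and the tree description of busy periods used here come from [1], as do the statements of Lemma 3.1 and the recursion in Appendix A. We know of no other full derivation of the transform for this model. Earlier, Goerg [2] found the mean response time of SRPT with overhead, and Mevert [3] analyzed two preemptive priority classes with setup times between classes.

**1.3.2 Marks, Vacations, and Balance Equations.** Our tools are classical. Reading a transform as the probability of seeing no red arrival is van Dantzig's method of collective marks [4]. Kesten and Runnenburg [5] applied it to priority queues, and [1] uses it for job and busy period transforms.

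Absorbing interruptions into a job's service time goes back to Gaver [6]. Treating the remaining time as vacations follows Fuhrmann and Cooper [7] and Kella and Yechiali [8]. Lemma 4.3(b) is the argument behind the distributional Little's law [9]. Lemma 4.4 is a balance equation of the kind used by Eisenberg [10] and by Boon, Boxma, Kella, and Miyazawa [11].

Our contribution is to run these ideas on a single coloring, under which the state-by-state analysis of [1] is replaced by the count in Lemma 4.5.

## 2 System Model

There are $n$ classes and one server. Class $i$ jobs arrive as a Poisson process of rate $\lambda_i>0$ and have original size $S_i>0$. Smaller indices have priority, each class is served first-come first-served (FCFS), and interrupted work is not lost. The system starts empty.

### 2.1 Preemption Overhead

The server picks the best-priority job present whenever a job completes, a pause ends, or a job arrives to an empty system. It then pays that job a *visit*. A visit to a class $j$ job has up to three parts, in this order.

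1. A *resume* of length $D_j$, omitted on the job's first visit. The resume *fails* if a job of class $<j$ arrives during it.
2. *Original work*, omitted if the resume failed. It lasts until the job completes or a job of class $<j$ arrives.
3. A *pause* of length $C_j$, omitted if the job completed.

Pauses and resumes cannot be interrupted. All arrival processes, sizes, and overhead lengths are independent, and the sizes and overhead lengths have finite means. This is the policy of [1, Algorithm 2.1].

### 2.2 Effective Size and Families

A job's *effective size* is the total length of its visits, written $R_j$ for class $j$. Its *children* are the jobs that arrive during those visits.

We may generate the arrivals by giving each job its own independent Poisson streams, on a clock that runs only during its visits, with further streams for idle time. The server changes streams at stopping times, so by the strong Markov property this is the same model. By the rules above, a job's visits and children depend only on its own streams, size, and overhead lengths. They are therefore independent from job to job, with a law that depends only on the class.

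Fix a class $k$ for the rest of the paper. The *family* of a job consists of the job, its class $<k$ children, their class $<k$ children, and so on. For $i\le k$, let $B_i$ be the total effective size of a class $i$ job's family. In [1] this is the busy period $B_{<k}(\mathcal J_i)$.

### 2.3 Notation

We write $\widetilde V(\theta)=\mathbb E[e^{-\theta V}]$. The *excess* $V_{\mathrm e}$ has transform $(1-\widetilde V(\theta))/(\theta\,\mathbb E[V])$. Set

$$
\sigma_j=\lambda_j\mathbb E[S_j],\qquad 
\rho_j=\lambda_j\mathbb E[R_j],\qquad 
\nu_j=\frac{\sigma_j\lambda_{<j}}{\widetilde D_j(\lambda_{<j})}.
$$

Subscripts such as $<j$ denote sums over classes, and $\lambda=\lambda_{\le n}$ and $\rho=\rho_{\le n}$.

For a class $k$ job, the *waiting time* $W_k$ runs from its arrival to the start of its first visit. The *response time* $T_k$ runs from its arrival to its completion.

A class $k$ job is *early* if it finds no partly served class $k$ job on arrival. The *extra work* $X_k^*$ of an early job is the time from its arrival until some class $k$ job next begins service [1, Definitions 5.9 and 5.10].

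## 3 Stability and Busy Period Lengths

**Lemma 3.1.**

(a) *A class $j$ job has on average $\nu_j/\lambda_j$ pauses and equally many resumes. Hence $\rho_j=\sigma_j+\nu_j\mathbb E[C_j+D_j]$.*

(b) *Suppose $\rho<1$. A cycle, meaning an idle period and the following busy period, has mean length $1/(\lambda(1-\rho))$ and a finite mean number of jobs. Also, $\mathbb E[B_i]=\mathbb E[R_i]/(1-\rho_{<k})$.*

*Proof.* (a) The job's original work is interrupted $\lambda_{<j}\mathbb E[S_j]$ times on average. Each interruption is followed by pause–resume pairs until a resume succeeds, and each resume succeeds with probability $\widetilde D_j(\lambda_{<j})$. Apply Wald's identity.

(b) The effective size is a stopping time for the job's streams, so a class $j$ job has on average $\lambda_i\mathbb E[R_j]$ class $i$ children. A generation of descendants with mean total effective size $r$ is thus followed by one with mean size $\rho r$, containing $\lambda r$ jobs on average.

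The first job of a busy period has mean effective size $\rho/\lambda$. Summing over generations gives a finite mean number of jobs and a mean cycle length of $\lambda^{-1}(1+\rho+\rho^2+\cdots)$. Within a family, the ratio between generations is $\rho_{<k}$. ∎

From now on $\rho<1$. Cycles are i.i.d., so the renewal–reward theorem applies: the long-run *rate* of a kind of event is almost surely its mean count per cycle divided by the mean cycle length. The steady-state laws of $W_k$, $T_k$, and $X_k^*$ are the corresponding long-run distributions over jobs.

We use two routine consequences.

- A count determined by a class $j$ job and its descendants accrues at rate $\lambda_j$ times its mean, because every class $j$ job starts a fresh copy of the same tree.
- An identity between expectations of bounded quantities that holds for the $m$th class $k$ job, for every $m$, also holds in steady state. This follows by averaging over $m$ and using bounded convergence.

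## 4 Computing Response Time

**Theorem 4.1.** *Suppose $\rho<1$. For any class $k$ and any $\theta>0$, let*

$$
b_i=\widetilde B_i(\theta)\quad(i\le k),\qquad \eta=\theta+\sum_{i<k}\lambda_i(1-b_i),
$$

$$
G=(1-\rho)\eta+\sum_{j>k}\Big[\sigma_j\eta\,\widetilde C_j(\eta)+\nu_j\big(1-\widetilde C_j(\eta)\widetilde D_j(\eta)\big)\Big].
$$

*Then*

$$
\widetilde T_k(\theta)=\frac{b_k\,G}{\theta-\lambda_k(1-b_k)}
=\frac{(1-\rho_{<k}-\rho_k)\,\widetilde B_k(\theta)}{1-\rho_{<k}-\rho_k\widetilde{(B_k)_{\mathrm e}}(\theta)}\;\widetilde{X_k^*}(\theta),
\tag{1}
$$

*and*

$$
\widetilde{X_k^*}(\theta)=\frac{1-\rho_{<k}}{1-\rho_{\le k}}\cdot\frac G\theta .
\tag{2}
$$

The last expression in (1) is the one in [1, Theorem 5.1]. To prove the theorem, we divide time into residences and vacations, color the jobs, and count the vacations that see a red class $k$ arrival.

### 4.1 Residences and Vacations

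Suppose the server is about to choose what to do, no class $<k$ job is present, and no class $k$ job is partly served. This is the situation at time 0. One of two things happens.

- If a class $k$ job is present, the server starts the oldest one. It then works on exactly that job's family until the job completes. We call this interval a *residence*.
- Otherwise, the server visits a class $>k$ job, or it idles up to and including the next arrival. Call this visit or idle period the *opening*. The server then clears the families of all class $<k$ jobs that arrived in the opening. We call the whole interval a *vacation*.

Either interval ends in the situation we started from. So residences and vacations partition time, and the following can be read off from the construction.

**Observation 4.2.**

(a) *Class $k$ jobs begin service only at the starts of residences. A residence uses fresh clocks, so its length is distributed as $B_k$, independently of the past. In particular, $\widetilde T_k(\theta)=b_k\widetilde W_k(\theta)$.*

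(b) *Every vacation begins with no class $k$ job present. The early jobs are the class $k$ jobs that arrive in vacations, and an early job's extra work is the time until its vacation ends.*

### 4.2 Coloring the Jobs

Fix $\theta\in(0,\lambda_k)$ and color jobs as follows.

- Each class $k$ job is red independently with probability $\theta/\lambda_k$.
- A class $<k$ job is red if a red class $k$ job arrives while the server works on its family.
- No class $>k$ job is red.

**Lemma 4.3.**

(a) *For $i\le k$, the work on a class $i$ job's family sees no red class $k$ arrival with probability $b_i$. On any one job's clock, the colored arrivals have the same law as if each were colored independently on arrival, and the red ones are Poisson with rate $\eta$.*

(b) *Let $x$ be the $m$th class $k$ job. Let $V$ be its waiting time or, if $x$ is early, its extra work. Condition on $V$, on the color of $x$, and on whether $x$ is early. Then the $V$ time units after $x$ arrives contain no red class $k$ arrival with probability $e^{-\theta V}$.*

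*Proof.* (a) Red class $k$ jobs arrive at rate $\theta$ and do not affect visits to class $\le k$ jobs. So the probability is $\mathbb E[e^{-\theta B_i}]=b_i$.

Given a job's visits and children, the families of those children use disjoint, fresh clocks. The children are therefore red independently, with probability $1-b_i$ in class $i<k$ and $\theta/\lambda_k$ in class $k$. Poisson thinning gives the rate $\eta$.

(b) A later class $k$ job queues behind $x$. While $x$ is present, such a job could affect the server only by interrupting class $>k$ original work or by failing a class $>k$ resume. But while $x$ is present, no such work is done and no such resume starts. Any such resume already running has been failed by $x$ itself.

Deleting all later class $k$ arrivals therefore leaves $V$ unchanged. So the red ones form a Poisson process of rate $\theta$ that is independent of everything we conditioned on. ∎

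### 4.3 The Balance Equation

Call a vacation *red* if a red class $k$ job arrives in it, and let $g$ be the rate of red vacations. Let $p$ be the fraction of class $k$ jobs that are early. It is positive, since a cycle's first job may be of class $k$.

**Lemma 4.4.** $\;\big(\theta-\lambda_k(1-b_k)\big)\widetilde W_k(\theta)=g=\theta\,p\,\widetilde{X_k^*}(\theta)$.

*Proof.* Let a light be on whenever some red class $k$ job has arrived but not yet begun service. By FCFS, the light is off just after a class $k$ job begins service exactly when no red class $k$ job arrived during its wait. By Lemma 4.3(b), this has probability $\widetilde W_k(\theta)$, whatever the job's own color.

The light *goes off* exactly when this happens to a red job. That occurs at rate $\theta\widetilde W_k(\theta)$.

The light *goes on* once in each red vacation. It also goes on once in each residence that begins with the light off and sees a red class $k$ arrival. By Observation 4.2(a) and Lemma 4.3(a), such residences occur at rate $\lambda_k\widetilde W_k(\theta)(1-b_k)$.

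Going on and going off alternate, so

$$
\theta\widetilde W_k(\theta)=g+\lambda_k(1-b_k)\widetilde W_k(\theta).
$$

For the second equality, count each red vacation by its last red class $k$ arrival. By Observation 4.2(b), these are the red early jobs whose extra work sees no red class $k$ arrival. By Lemma 4.3(b), they arrive at rate $\theta p\widetilde{X_k^*}(\theta)$. ∎

### 4.4 Counting Red Vacations

**Lemma 4.5.** $\;g=G$.

*Proof.* By the definition of the coloring, a vacation is red exactly when a red job, of any class, arrives in its opening. Every idle period and every visit to a class $>k$ job opens exactly one vacation.

Idle periods occur at rate $\lambda(1-\rho)$, and the arrival that ends one is red with probability $\eta/\lambda$. They contribute $(1-\rho)\eta$.

Now fix $j>k$. Class $j$ pauses and resumes each occur at rate $\nu_j$. A red job has class $<j$, so its arrival fails a class $j$ resume or stops class $j$ original work. Using Lemma 4.3(a), we count class $j$ visits by where their first red arrival falls.

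- *In the resume.* The resume comes first in a visit, so these visits have rate $\nu_j(1-\widetilde D_j(\eta))$.
- *In original work.* Every red arrival during original work is the first of its visit, so these visits have rate $\sigma_j\eta$.
- *In the pause.* Each visit of the two kinds above ends with a pause. The remaining pauses have rate $\nu_j\widetilde D_j(\eta)-\sigma_j\eta$. Each of them sees a red arrival with probability $1-\widetilde C_j(\eta)$, regardless of what came before it.

The three rates add up to

$$
\nu_j-\big(\nu_j\widetilde D_j(\eta)-\sigma_j\eta\big)\widetilde C_j(\eta),
$$

which is the class $j$ term of $G$. ∎

### 4.5 Proof of Main Result

Divide the identity in Lemma 4.4 by $\theta$ and let $\theta\downarrow0$. With Lemma 3.1(b), this gives

$$
p=1-\lambda_k\mathbb E[B_k]=\frac{1-\rho_{\le k}}{1-\rho_{<k}}.
$$

By Observation 4.2(a) and Lemmas 4.4 and 4.5, for $0<\theta<\lambda_k$ we have

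$$
\big(\theta-\lambda_k(1-b_k)\big)\widetilde T_k(\theta)=b_kG
\qquad\text{and}\qquad
G=\theta p\widetilde{X_k^*}(\theta).
$$

Transforms are real-analytic on $(0,\infty)$, and $\eta\ge\theta$. So every term here is real-analytic in $\theta>0$, and both identities hold for all $\theta>0$. The second is (2). Finally, the definition of the excess gives

$$
\theta-\lambda_k(1-b_k)=\theta\,\frac{1-\rho_{<k}-\rho_k\widetilde{(B_k)_{\mathrm e}}(\theta)}{1-\rho_{<k}}>0,
$$

and dividing by this yields (1). ∎

## 5 The Extra Work as a Mixture

Equation (2) determines the law of $X_k^*$. This section converts it to the form used in [1, Lemma 5.12].

### 5.1 The Corrected Mixture

For a duration $V$, let $B(V)$ be $V$ plus the total effective size of the families of independent Poisson class $<k$ arrivals during $V$. Conditioning on $V$ shows that $B(V)$ has transform $\widetilde V(\eta)$ and mean $\mathbb E[V]/(1-\rho_{<k})$.

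For $j>k$, let $E_j$ be an independent exponential variable of rate $\lambda_{<j}$, and set

$$
q_j=\frac{1-\widetilde D_j(\lambda_{<j})}{\widetilde D_j(\lambda_{<j})},\qquad 
Y_j=(D_j-E_j\mid E_j<D_j).
$$

Thus $Y_j$ is the part of a failed resume that follows the arrival which failed it.

**Corollary 5.1.** *If $\rho<1$, then $X_k^*$ is the following mixture. Indices range over $i<k\le\ell<j$, summands are independent, and rows of weight zero are omitted.*

| Row | Distribution | Probability times $(1-\rho_{\le k})$ |
|---|---|---|
| (a) | $(B_i)_{\mathrm e}$ | $(1-\rho)\rho_i$ |
| (b) | $(B(C_j)+B_i)_{\mathrm e}$ | $\lambda_i\sigma_j\,\mathbb E[C_j+R_i]$ |
| (c) | $(B(C_j))_{\mathrm e}$ | $\lambda_\ell\sigma_j\,\mathbb E[C_j]$ |
| (d) | $(B(Y_j+C_j)+B_i)_{\mathrm e}$ | $\lambda_i\sigma_jq_j\,\mathbb E[Y_j+C_j+R_i]$ |
| (e) | $(B(Y_j+C_j))_{\mathrm e}$ | $\lambda_\ell\sigma_jq_j\,\mathbb E[Y_j+C_j]$ |
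| (f) | $B(C_j)$ | $\sigma_j(1-\rho_{<k})$ |
| (g) | $B(Y_j+C_j)$ | $\sigma_jq_j(1-\rho_{<k})$ |
| (h) | $0$ | $(1-\rho)(1-\rho_{<k})$ |

*Proof.* Add the weighted transforms and remove the common factor $(1-\rho_{<k})/(\theta(1-\rho_{\le k}))$. By (2), we must show that what remains is $G$. Rows (a) and (h) give $(1-\rho)\eta$.

Fix $j$, and write $\Lambda=\lambda_{<j}$, $d=\widetilde D_j(\Lambda)$, and $c=\widetilde C_j(\eta)$. Rows (b), (c), and (f) give

$$
\sigma_j\Big[\sum_{i<k}\lambda_i(1-cb_i)+\sum_{k\le\ell<j}\lambda_\ell(1-c)+\theta c\Big]=\sigma_j\big[\Lambda-(\Lambda-\eta)c\big].
$$

In the same way, rows (d), (e), and (g) give $\sigma_jq_j[\Lambda-(\Lambda-\eta)\widetilde Y_j(\eta)c]$. Integrating over $E_j$ shows that

$$
(1-d)(\Lambda-\eta)\widetilde Y_j(\eta)=\Lambda\big(\widetilde D_j(\eta)-d\big).
$$

The six rows therefore total $\sigma_j\eta c+(\sigma_j\Lambda/d)(1-c\widetilde D_j(\eta))$, which is the class $j$ term of $G$. Letting $\theta\downarrow0$ shows that the probabilities sum to 1. ∎

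### 5.2 Why the Correction Is Needed

The mixture printed in [1] differs from ours in three rows.

- Rows (d) and (e) use the full length $(D_j\mid E_j<D_j)$ of a failed resume in place of $Y_j$, in both the distributions and the probabilities.
- Row (g) has distribution $(D_j\mid E_j\ge D_j)_{\mathrm e}+B(C_j)$.

If $D_j=0$ almost surely for every $j>k$, these rows vanish and the two statements coincide. Otherwise, the printed probabilities sum to

$$
1+\frac1{1-\rho_{\le k}}\sum_{j>k:\;q_j>0}\lambda_{<j}\sigma_jq_j\,\mathbb E[E_j\mid E_j<D_j]>1,
$$

so the printed formula cannot hold.

For example, take $n=2$, $k=1$, $\lambda_1=\lambda_2=1$, $S_1=1/4$, $S_2=1/8$, $C_2=0$, and $D_2$ exponential with mean 1. Then $\rho=5/8$. The printed rows (e), (f), (g), and (h) have probabilities $1/4$, $1/6$, $1/6$, and $1/2$, which would make $\widetilde T_1(0^+)=13/12$. In Corollary 5.1, row (e) has probability $1/6$.

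The error is confined to the evaluation of $X_k^*$. With $X_k^*$ as defined in [1, Definition 5.10], the factorization in [1] is correct, by Theorem 4.1.

## 6 Conclusion

For $\rho<1$, the response time transform under preemption overhead follows from one coloring and one balance equation. Higher-priority classes enter through the red arrival rate $\eta$ and the residence transform $b_k$. Lower-priority classes enter through the idle rate and the rate of visits that see a red arrival. Counting whole visits avoids conditioning on whether a resume has already failed, which is the step where the original calculation needed repair.

## A Evaluating the Busy Period Transforms

Like [1, Theorem 5.1], Theorem 4.1 is stated in terms of the $b_i$. For completeness we derive the recursion that evaluates them. The derivation of the formula follows the marking argument of [1, Section 4].

Fix $\theta>0$, and let $A_{i,m}$ be the number of class $m$ children of a class $i$ job. For $i\le k$ and $z=(z_1,\dots,z_{k-1})\ge0$, define

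$$
F_i(z)=\mathbb E\Big[e^{-\theta R_i}\prod_{m<k}z_m^{A_{i,m}}\Big].
$$

This is the job joint transform of [1], with the arguments for classes $\ge k$ set to 1.

**Proposition A.1.** *For $i\le k$ and $z\in[0,1]^{k-1}$, put*

$$
y=\theta+\sum_{m<k}\lambda_m(1-z_m),\quad a=\sum_{m<i}\lambda_mz_m,\quad 
v=\widetilde C_i(y)\widetilde D_i(y),\quad u=\widetilde C_i(y)\widetilde D_i(y+a).
$$

*Then*

$$
F_i(z)=\widetilde S_i\Big(y+a\,\frac{1-v}{1-v+u}\Big).
$$

*If $\rho<1$, then $b_i=F_i(b_1,\dots,b_{k-1})$ for $i\le k$. Moreover, $(b_1,\dots,b_{k-1})$ is the only solution of the first $k-1$ equations in $[0,1]^{k-1}$, and it is their least nonnegative solution.*

*Proof.* Mark each class $m<k$ arrival with probability $1-z_m$, and add independent Poisson marks at rate $\theta$. Then $F_i(z)$ is the probability that a class $i$ job's visits contain no mark. Marks occur at rate $y$, and unmarked class $<i$ arrivals occur independently at rate $a$.

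A pause–resume pair has no mark with probability $v$. It has no mark and a successful resume with probability $u$. So the overhead following an interruption has no mark with probability

$$
\sum_{r\ge0}(v-u)^ru=\frac{u}{1-v+u}.
$$

During original work, events that are marks or lead to marked overhead thus occur at rate $y+a(1-v)/(1-v+u)$. This gives the formula for $F_i$.

Conditioning on a job's effective size and children gives $b_i=F_i(b_1,\dots,b_{k-1})$. Since $\mathbb E[A_{i,m}]=\lambda_m\mathbb E[R_i]$, for $z,z'\in[0,1]^{k-1}$ we have

$$
|F_i(z)-F_i(z')|\le\mathbb E[R_i]\sum_{m<k}\lambda_m|z_m-z'_m|.
$$

So $(F_i)_{i<k}$ contracts $[0,1]^{k-1}$ by the factor $\rho_{<k}<1$ in the norm $\sum_m\lambda_m|z_m|$. It has a unique fixed point there, and the iterates starting from 0 converge to it. By monotonicity, those iterates stay below every nonnegative solution. ∎
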